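\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Zm}{\mathbb{Z}_{-}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Mt}{\widetilde{M}}
\newcommand{\z}{\mathbf{z}}

\begin{document}

\title{Random state-affine reservoirs without random projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Cuchiero, Gonon, Grigoryeva, Ortega, and Teichmann on the approximation of analytic fading memory filters by a Gaussian state-affine reservoir with a trained linear readout. The proof keeps the original readout and both original error bounds, and it needs no projection of the dynamics and no central limit theorem. It also reveals that the original remainder is large enough for the zero readout to meet it. A second short argument removes this defect. After a Gram-Schmidt orthonormalization, the state of the same $k$-dimensional reservoir is shown to lie uniformly within $O(k^{-1/2})$ of a discrete-time signature of the input. This yields an explicit readout whose remainder vanishes as the reservoir grows.
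\end{abstract}

\begin{IEEEkeywords}
Reservoir computing, state-affine system, SAS, SigSAS, Volterra series, Gaussian random matrix, Arnoldi iteration.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{F}{orecasting}, filtering, and control all require models of how an output signal depends on the history of an input signal. When the underlying mechanism is unknown, such an {\it input/output system} has to be selected from a flexible family with the help of data. {\it Reservoir computing} \cite{Maass,Jaeger} turns this task into a linear regression. The input drives a recurrent system whose weights are drawn at random once and for all, and a linear function of its state is fitted to the output.

The theoretical question is why a single random system can serve many targets. For echo state networks, quantitative answers can be found in \cite{GGO}. For {\it state-affine systems (SAS)}, which go back to \cite{Sontag} and whose universality was established in \cite{GO18}, the reference result is that of Cuchiero, Gonon, Grigoryeva, Ortega, and Teichmann \cite[Theorem III.8]{CGGOT}. It bounds the error of a Gaussian SAS by the truncation error of a Volterra series plus a remainder $I_{l,p}$. Their proof realizes the truncated series by a {\it signature state-affine system (SigSAS)} of dimension $N$. It then develops a theory of Johnson-Lindenstrauss (JL) projections of contractive dynamics, and uses a martingale central limit theorem to identify the projected system, asymptotically and in law, with the Gaussian one. We know of no other proof. The closest later result is \cite[Theorem 4.2]{Cirone}, which shows that linear controlled differential equations with Gaussian coefficients are universal with probability tending to one. It concerns a bounded time interval and states no rate. See also \cite{GCT} for the reconstruction of signatures from randomized ones and \cite{DOPR} for infinite-dimensional SAS realizations.

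In this paper we work with the Gaussian reservoir itself, in finite dimension. First, we derive the truncation error and the SigSAS solution directly. Second, we prove the theorem of \cite{CGGOT}, with its readout and its constants, from a norm bound and the triangle inequality (Theorem \ref{main}). This is possible because $I_{l,p}$ exceeds the size of the truncated series that is being approximated, so the original bound does not by itself establish universality. Finally, we give a second proof that does establish it (Theorem \ref{sharp}). In the dimension reduction regime of \cite{CGGOT}, it replaces the factor $N$ in $I_{l,p}$ by $4+\sqrt{2\log(2/\delta)}$, where $1-\delta$ is the confidence level. Neither proof invokes any result of \cite{CGGOT}. Beyond elementary analysis and probability, they use two standard Gaussian inequalities, stated in Section \ref{random}.

Several ingredients are borrowed. Truncation by Cauchy's estimate follows \cite{GO19}. The stability criterion via Gordon's theorem and the comparison of two trajectories of a contraction are as in \cite{CGGOT}. The idea that products of Gaussian matrices store a signature along almost orthogonal directions underlies \cite{Cirone}. Our orthonormalization is a version of Arnoldi's iteration \cite{Arnoldi}; Krylov methods have been applied to linear reservoirs in \cite{BGO}. That such procedures produce independent Gaussian and chi variables is classical, as in Bartlett's decomposition and \cite{Trotter}; see \cite{Lu} for the adaptive form. What we add is to run the iteration over the words of the signature {\it in order of decreasing weight}, which shows that {\it in a suitable orthonormal basis, the Gaussian reservoir computes the signature of its input up to a uniform error of order $k^{-1/2}$}.

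\section{Truncated Volterra series and their signature representation}

Let $\Zm=\{\ldots,-1,0\}$ and $M,L>0$. The symbol $\|\cdot\|$ stands for Euclidean norms and the associated operator norms. Inputs belong to $K_M=[-M,M]^{\Zm}$, which is compact in the product topology, and $B_M$ is the set of inputs with $\|\z\|_\infty<M$. A filter $U:K_M\to(\R^m)^{\Zm}$ is {\it causal and time-invariant} when $U(\z)_t=H(\ldots,z_{t-1},z_t)$ for some $H:K_M\to\R^m$. It has the {\it fading memory property (FMP)} when $H$ is continuous. A state equation $x_t=F(x_{t-1},z_t)$ has the {\it echo state property (ESP)} when it has exactly one bounded solution for each input.

We call $U$ {\it admissible} if it is causal, time-invariant, has the FMP, satisfies $\|H\|\le L$, and is analytic on $B_M$. Analyticity is understood in the sense required by the Cauchy bound in \cite{CGGOT,GO19}: each function
\[
h_l(\zeta_0,\ldots,\zeta_l):=H(\ldots,0,0,\zeta_l,\ldots,\zeta_0)
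\]
extends holomorphically, with norm at most $L$, to the open polydisc of radius $M$. Real analyticity alone is treated in Remark \ref{real}.

For $l,p\in\mathbb{N}$, put
\[
N:=(p+1)^{l+1},\qquad N_0:=(p+1)^l,\qquad \Mt:=1+M+\cdots+M^p .
\]
We index the canonical basis $(e_\alpha)$ of $\R^N$ by $\alpha=(\alpha_0,\ldots,\alpha_l)\in\{0,\ldots,p\}^{l+1}$ and write $\z_t^\alpha:=z_t^{\alpha_0}\cdots z_{t-l}^{\alpha_l}$. Let $c_\alpha\in\R^m$ be the coefficients of the Taylor polynomial of $h_l$ at $0$ of total degree $p$. The {\it truncated Volterra series} of $U$ is
\[
P_{l,p}(\z)_t:=\sum_\alpha c_\alpha\,\z_t^\alpha .
\]

\begin{lemma}\label{volterra}
For every admissible $U$ there is a sequence $w^U_l$ that decreases to zero such that, for all $l,p\in\mathbb{N}$, $\z\in B_M$, and $t\in\Zm$,
\[
\|U(\z)_t-P_{l,p}(\z)_t\|\le T_{l,p}(\z):=w^U_l+L\Big(1-\frac{\|\z\|_\infty}{M}\Big)^{-1}\Big(\frac{\|\z\|_\infty}{M}\Big)^{p+1}.
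\]
\end{lemma}

\subsection{The SigSAS system in coordinates}

The remainder $I_{l,p}$ involves the readout of the SigSAS system, which we now compute. Fix a set $\Lambda\subset\{0,\ldots,p\}$ that contains $0$; it is the set $I_0$ of \cite{CGGOT} shifted by one. In coordinates, the SigSAS system with parameter $\lambda$ is the following recursion in $\R^N$:
\begin{equation}\label{sigsas}
y_t(\alpha)=z_t^{\alpha_0}\Big(\lambda\,y_{t-1}(\alpha_1,\ldots,\alpha_l,0)+\mathbf{1}_{\{\alpha_0\in\Lambda,\ \alpha_1=\cdots=\alpha_l=0\}}\Big).
\end{equation}
Set $\alpha_j:=0$ for $j>l$, and let $\nu(\alpha)\le l+1$ be the least $n\ge0$ such that $\alpha_n\in\Lambda$ and $\alpha_j=0$ for all $j>n$.

\begin{lemma}\label{solution}
Let $0<\lambda<1/\Mt$ and $\z\in K_M$. The unique bounded solution of \eqref{sigsas} is
\[
y_t(\alpha)=\frac{\lambda^{\nu(\alpha)}}{1-\lambda}\,\z_t^\alpha,
\qquad\text{and it satisfies}\qquad
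\|y_t\|\le\frac{\Mt}{1-\lambda\Mt}.
\]
\end{lemma}

Consequently, the unique linear map $W_\lambda$ with $W_\lambda y_t=P_{l,p}(\z)_t$ for all inputs is given by
\begin{equation}\label{readout}
W_\lambda e_\alpha=(1-\lambda)\lambda^{-\nu(\alpha)}c_\alpha .
\end{equation}

\section{Approximation with randomly generated SAS systems}\label{random}

Fix $p,k\in\mathbb{N}$ and $0<\delta<1$. Let the matrices $G_0,\ldots,G_p\in\R^{k\times k}$ and the vectors $b_i\in\R^k$, $i\in\Lambda$, have jointly independent $\mathrm{N}(0,1/k)$ entries. The random reservoir of \cite{CGGOT} is
\begin{equation}\label{sas}
x_t=F(x_{t-1},z_t),\qquad
F(x,z):=\sigma\sum_{i=0}^p z^iG_ix+\sum_{i\in\Lambda}z^ib_i,\qquad
\sigma:=\frac{\delta}{2\Mt}.
\end{equation}
In the notation of that paper, $A_{i+1}=\sigma G_i$ and the $b_i$ are the nonzero columns of $B$. We use two facts \cite[Theorem 5.32 and Proposition 5.34]{Vershynin}.
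\begin{itemize}
\item {\it Gordon's theorem.} An $n\times n$ matrix with independent $\mathrm{N}(0,1/k)$ entries has expected operator norm at most $2\sqrt{n/k}$.
\item {\it Gaussian concentration.} If $\varphi$ is a $c$-Lipschitz function of finitely many independent $\mathrm{N}(0,1/k)$ variables, then $\Prob(\varphi>\E\varphi+c\beta/\sqrt{k})\le e^{-\beta^2/2}$ for all $\beta\ge0$.
\end{itemize}

\begin{lemma}\label{stable}
Let $\theta:=\sigma\sum_{i=0}^pM^i\|G_i\|$.
\begin{itemize}
\item[(i)] If $\theta<1$, then \eqref{sas} has the ESP and the FMP, and $\|x_t\|\le\Mt\max_i\|b_i\|/(1-\theta)$.
\item[(ii)] $\Prob(\theta\ge1)\le\delta$. If $k(1-\delta)^2\ge2$, then also $\Prob\big(\theta>(1+\delta)/2\big)\le\delta/2$.
\end{itemize}
\end{lemma}

\subsection{The approximation theorem}

\begin{theorem}\label{main}
Let $U$ be admissible. Let $l,p,k\in\mathbb{N}$ and $0<\delta,\epsilon<1$ satisfy
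\begin{equation}\label{hyp}
\rho:=\frac{\delta}{2}\sqrt{\frac{k}{N_0}}<1,\qquad k\ge\frac{24\log N}{3\epsilon^2-2\epsilon^3},
\end{equation}
and let $p$ and $l$ be so large that
\begin{equation}\label{large}
N\ge k,\qquad (1-\delta)^2\log N\ge4 .
\end{equation}
Put $\lambda_0:=\rho/\Mt$ and $W:=W_{\lambda_0}$. Given a linear map $f:\R^N\to\R^k$, random or not, let
\[
I_{l,p}:=\frac{\|W\|\,\Mt J}{(1-\rho)^2},\qquad\text{with either}\quad
J=\epsilon^{1/2}N^{3/4}\big(1+\|f\|^2\big)^{1/2}\quad\text{or}\quad J=\epsilon N .
\]
Then, on an event of probability at least $1-\delta$ that does not depend on $U$, the system \eqref{sas} has the ESP and the FMP, and there is a linear map $\overline{W}:\R^k\to\R^m$ such that
\begin{equation}\label{bound}
\|U(\z)_t-\overline{W}x_t\|\le T_{l,p}(\z)+I_{l,p}\qquad\text{for all }\z\in B_M,\ t\in\Zm .
\end{equation}
One can take $\overline{W}=W\circ f^*$ whenever all the vectors $fe_\alpha$ and $b_i$ have norm at most $\sqrt2$.
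\end{theorem}

\begin{remark}
This statement contains \cite[Theorem III.8]{CGGOT}. In that paper $f$ is taken to be a JL map for the set $\{\pm e_\alpha\}$, so that $\|fe_\alpha\|^2\le1+\epsilon$, and the $b_i$ are columns of $f$ up to sign. The condition in the last sentence therefore holds. If one only assumes that $f$ has independent $\mathrm{N}(0,1/k)$ entries, then, whatever its joint law with the reservoir, Chernoff's bound shows that the condition fails with probability at most $2N(2/e)^{k/2}\le2N^{-2}$.

The inequalities \eqref{large} quantify the requirement in \cite{CGGOT} that $p$ and $l$ be large enough; the first one is also forced there by the surjectivity of $f$. The hypotheses $\rho\|f\|^2<1$, $U(\mathbf{0})=\mathbf{0}$, and $\z\in\ell^1$ are not needed. The random sign that \cite{CGGOT} inserts in the SigSAS system multiplies $y_t$ and $W$ by $\pm1$, which does not affect our proof.
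\end{remark}

\begin{remark}\label{real}
Theorem \ref{main} remains true when $U$ is only real analytic on $B_M$, provided that $p$ and $l$ also exceed a threshold that depends on $U$. This is shown at the end of its proof.
\end{remark}

\begin{remark}
The proof gives $\|P_{l,p}(\z)_t\|\le I_{l,p}/5$, so that \eqref{bound} also holds with $\overline{W}=0$. A smaller remainder is thus needed to conclude that the reservoir learns anything about $U$. The next two subsections provide it.
\end{remark}

\subsection{Gram-Schmidt coordinates for the reservoir}\label{words}

A {\it word} is a string $\omega=i_0i_1\cdots i_n$, $n\ge0$, with letters in $\{0,\ldots,p\}$ and last letter $i_n\in\Lambda$. Its {\it signature coordinate} and its {\it weight} are
\[
s_t(\omega):=\sigma^nz_t^{i_0}z_{t-1}^{i_1}\cdots z_{t-n}^{i_n},\qquad
a(\omega):=\sigma^nM^{i_0+\cdots+i_n}.
\]
For $\z\in K_M$ we have $|s_t(\omega)|\le a(\omega)$, and
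\begin{equation}\label{shift}
s_t(i)=z_t^i\quad(i\in\Lambda),\qquad s_t(i\omega)=\sigma z_t^i\,s_{t-1}(\omega)\quad(0\le i\le p).
\end{equation}
Since $\sigma\Mt=\delta/2$, the total weight is $a:=\sum_\omega a(\omega)\le\Mt/(1-\delta/2)\le2\Mt$. We can hence list the words as $\omega_1,\omega_2,\ldots$ so that the weights $a_j:=a(\omega_j)$ are nonincreasing, and then
\begin{equation}\label{order}
j\,a_j\le a\qquad\text{for all }j .
\end{equation}
As $\sigma M^i<1$, each word $\omega$ precedes all the words $i\omega$. We regard the signature as the vector $s_t:=(s_t(\omega_j))_{j\ge1}\in\ell^2$.

\begin{proposition}\label{gram}
Let $k(1-\delta)^2\ge2$ and $\tau:=4+\sqrt{2\log(2/\delta)}$. With probability at least $1-\delta$, the system \eqref{sas} has the ESP and the FMP, and $\R^k$ has an orthonormal basis $q_1,\ldots,q_k$ such that the isometry $Qx:=(\langle q_1,x\rangle,\ldots,\langle q_k,x\rangle,0,0,\ldots)$ satisfies
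\[
\|Qx_t-s_t\|\le\eta:=\frac{4\tau\Mt}{(1-\delta)\sqrt{k}}\qquad\text{for all }\z\in K_M,\ t\in\Zm .
\]
\end{proposition}

\subsection{The approximation theorem with a vanishing remainder}

Each multi-index $\alpha$ determines the word $\omega(\alpha):=\alpha_0\cdots\alpha_{\nu(\alpha)}$. Distinct multi-indices give distinct words, and $s_t(\omega(\alpha))=\sigma^{\nu(\alpha)}\z_t^\alpha$. The truncated Volterra series is therefore a linear function of the signature:
\begin{equation}\label{V}
P_{l,p}(\z)_t=Vs_t,\qquad\text{where}\quad Vs:=\sum_\alpha\sigma^{-\nu(\alpha)}c_\alpha\,s(\omega(\alpha)),\quad s\in\ell^2 .
\end{equation}

\begin{theorem}\label{sharp}
Let $k(1-\delta)^2\ge2$. With probability at least $1-\delta$, the system \eqref{sas} has the ESP and the FMP and, simultaneously for all admissible $U$ and all $l\in\mathbb{N}$, the readout $\overline{W}:=V\circ Q$ satisfies
\[
\|U(\z)_t-\overline{W}x_t\|\le T_{l,p}(\z)+\|V\|\,\eta\qquad\text{for all }\z\in B_M,\ t\in\Zm .
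\]
If, in addition, \eqref{hyp} and \eqref{large} hold, then
\begin{equation}\label{compare}
\|V\|\,\eta\le\frac{\|W\|\,\Mt\,\epsilon\,\tau\kappa}{1-\rho},\qquad
\kappa:=\begin{cases}1&\text{if }k\le N_0,\\ \sqrt{N}&\text{if }N_0<k\le N.\end{cases}
\end{equation}
In particular, this readout satisfies \eqref{bound}, for both values of $J$, as soon as $\tau\kappa\le N^{3/4}$.
\end{theorem}

\begin{remark}
The map $V$ does not depend on $k$. Given $U$, a radius $M'<M$, and a tolerance, one can first choose $l$ and $p$ to make $T_{l,p}$ small on $K_{M'}$, and then choose $k$ to make $\|V\|\eta$ small. This is the strong universality sought in \cite{CGGOT}. Like $\|W\|$, the norm $\|V\|$ may grow exponentially with $l$, and we do not claim that a dimension $k$ of order $\log N$ achieves a prescribed accuracy.
\end{remark}

\section{Conclusion}

The approximation theorem for Gaussian state-affine reservoirs can be proved without projecting any dynamics and without passing to a limit. Two observations account for this:
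\begin{itemize}
\item With its original remainder, the theorem follows from Cauchy's estimate, a bound on the norm of the state, and the inequality $\epsilon^2N\ge8\log N$.
\item Orthonormalizing along the words, heaviest first, identifies the reservoir state with the signature of the input up to an error of order $k^{-1/2}$. The constant is governed by the total weight of the words and does not involve their number.
\end{itemize}
The basis in the second observation depends on the reservoir alone, which is why one random draw serves all target filters.

\appendix

\subsection{Proof of Lemma \ref{volterra}}

Let $w^U_l$ be the supremum of $\|H(\z)-H(\z')\|$ over all $\z,\z'\in K_M$ that agree at times $-l,\ldots,0$. This sequence is nonincreasing, and it tends to zero because $H$ is uniformly continuous on the compact space $K_M$. By definition,
\[
\|U(\z)_t-h_l(z_t,\ldots,z_{t-l})\|\le w^U_l .
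\]
Let $r:=\|\z\|_\infty/M<1$. The function $\zeta\mapsto h_l(\zeta z_t,\ldots,\zeta z_{t-l})$ is holomorphic and bounded by $L$ on the disc $|\zeta|<1/r$. By Cauchy's estimate, its $j$-th Taylor coefficient has norm at most $Lr^j$. At $\zeta=1$, the terms with $j\le p$ add up to $P_{l,p}(\z)_t$, and the others contribute at most $Lr^{p+1}/(1-r)$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{solution}}

In the $1$-norm, the right-hand side of \eqref{sigsas} is a $\lambda\Mt$-contraction in $y_{t-1}$ whose constant term has norm at most $\Mt$. There is hence at most one bounded solution, and it satisfies $\|y_t\|\le\|y_t\|_1\le\Mt/(1-\lambda\Mt)$. It remains to substitute the stated formula. If $\nu(\alpha)=0$, then $\alpha=(\alpha_0,0,\ldots,0)$ with $\alpha_0\in\Lambda$, and \eqref{sigsas} reduces to $1/(1-\lambda)=\lambda/(1-\lambda)+1$. If $\nu(\alpha)\ge1$, then the indicator vanishes and $\nu(\alpha_1,\ldots,\alpha_l,0)=\nu(\alpha)-1$, so \eqref{sigsas} holds again. \hfill$\blacksquare$

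\subsection{Proof of Lemma \ref{stable}}

(i) Write $F(x,z)=A(z)x+b(z)$. For $|z|\le M$ we have $\|A(z)\|\le\theta$ and $\|b(z)\|\le\Mt\max_i\|b_i\|$. The only bounded solution is therefore
\[
x_t=\sum_{n\ge0}A(z_t)\cdots A(z_{t-n+1})\,b(z_{t-n}).
\]
This series obeys the stated bound and converges uniformly on $K_M$, so it is continuous in the product topology.

(ii) Gordon's theorem gives $\E\theta\le2\sigma\Mt=\delta$, and the first claim is Markov's inequality. As a function of the entries of the $G_i$, the variable $\theta$ is Lipschitz with constant $\sigma\Mt=\delta/2$. Concentration with $\beta=\sqrt{k}(1-\delta)/\delta$ yields $\Prob(\theta>(1+\delta)/2)\le e^{-1/\delta^2}\le\delta/2$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{main}}

By \eqref{hyp} and \eqref{large},
\begin{equation}\label{eps}
\epsilon\sqrt{N}\ge\epsilon\sqrt{k}\ge\sqrt{8\log N}\ge\frac{5}{1-\delta}.
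\end{equation}
Let $\mu:=\min\{\sqrt{N},(1+\|f\|^2)^{1/2}\}\ge1$. Both values of $J$ are at least $\epsilon\sqrt{N}\mu$, so $J\ge5\mu/(1-\delta)\ge5$. Lemma \ref{solution} then gives
\[
\|P_{l,p}(\z)_t\|=\|Wy_t\|\le\frac{\|W\|\Mt}{1-\rho}\le\frac15\,I_{l,p}.
\]
By \eqref{eps}, $k(1-\delta)^2\ge2$. By Lemma \ref{stable}, the event $\theta\le(1+\delta)/2$ thus has probability at least $1-\delta/2$, and the ESP and the FMP hold on it. Suppose that all the $fe_\alpha$ and $b_i$ have norm at most $\sqrt2$. Then $\|f\|\le\sqrt{2N}$, whence $\|f\|\le\sqrt2\mu$, and on that event $\|x_t\|\le2\sqrt2\Mt/(1-\delta)$. So $\overline{W}:=W\circ f^*$ satisfies
\[
\|\overline{W}x_t\|\le\frac{4\mu\|W\|\Mt}{1-\delta}\le\frac45\,I_{l,p}.
\]
Without the supposition, the same inequality holds for $\overline{W}:=0$. The last two displays and Lemma \ref{volterra} give \eqref{bound}. \hfill$\blacksquare$

\smallskip
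{\it The real analytic case.} Define $c_\alpha$ and $w^U_l$ as before. If all the Taylor coefficients of all the $h_l$ vanish, then every $h_l$ is zero on $(-M,M)^{l+1}$. In that case $U=0$ by continuity, $W=0$, and there is nothing to prove. Otherwise, some coefficient $c\ne0$ occurs in $P_{l,p}$ for all large $l$ and $p$. By \eqref{readout}, $\|W\|\ge(1-\rho)\|c\|$, and by \eqref{eps}, $J\ge\sqrt{N}$. Hence $I_{l,p}\ge\|c\|\sqrt{N}\ge5L$ for large $l$ and $p$, and then $\|U(\z)_t-\overline{W}x_t\|\le L+\frac45I_{l,p}\le I_{l,p}$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{gram}}

{\it Step 1: the basis.} For $j=1,2,\ldots$ in turn, define
\[
g_j:=\begin{cases}
b_i&\text{if $\omega_j$ is the one-letter word $i$},\\
G_iq_h&\text{if }\omega_j=i\omega_h .
\end{cases}
\]
For $j\le k$, let $q_j$ be the normalized component of $g_j$ orthogonal to $q_1,\ldots,q_{j-1}$. For $j>k$, let $q_j:=0$. The recursion makes sense because $h<j$. Call $j$ {\it active} unless $\omega_j=i\omega_h$ with $h>k$. There are finitely many active indices, they include $1,\ldots,k$, and $g_j=q_j=0$ for all the others.

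\smallskip
{\it Step 2: its law.} Collect $G_0,\ldots,G_p$ and the $b_i$ side by side in one matrix $\Gamma$. For active $j$ we have $g_j=\Gamma v_j$, where $v_j$ is either the coordinate vector that selects $b_i$ or the vector $q_h$ placed in the block of $G_i$. The $v_j$ are orthonormal, and $v_j$ is determined by $g_1,\ldots,g_{j-1}$.

The restrictions of a matrix with independent $\mathrm{N}(0,1/k)$ entries to two fixed orthogonal subspaces are independent matrices of the same kind. By induction on $j$, conditionally on $g_1,\ldots,g_{j-1}$, the restriction of $\Gamma$ to the orthogonal complement of the earlier $v$'s is therefore still such a matrix, and $g_j$ has independent $\mathrm{N}(0,1/k)$ entries. In particular, the normalizations in Step 1 are almost surely possible.

For active $j$, let $\gamma_{1j},\ldots,\gamma_{kj}$ be the coordinates of $g_j$ in an orthonormal basis obtained by completing $q_1,\ldots,q_{\min\{j-1,k\}}$ according to a fixed measurable rule. This basis and the earlier $\gamma$'s are determined by $g_1,\ldots,g_{j-1}$. Hence all the $\gamma_{hj}$ are independent $\mathrm{N}(0,1/k)$ variables.

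\smallskip
{\it Step 3: comparison with the signature.} Let $\xi_t:=\sum_js_t(\omega_j)q_j$. By \eqref{sas} and \eqref{shift},
\[
F(\xi_{t-1},z_t)=\sum_{i=0}^p\sum_{h\le k}s_t(i\omega_h)\,G_iq_h+\sum_{i\in\Lambda}s_t(i)\,b_i=\sum_js_t(\omega_j)\,g_j .
\]
It follows that $\|F(\xi_{t-1},z_t)-\xi_t\|\le\Delta$, where
\[
\Delta:=\sup\Big\{\Big\|\sum_ju_j(g_j-q_j)\Big\|\ :\ |u_j|\le a_j\text{ for all }j\Big\}.
\]
If $\theta<1$, then $\|x_t-\xi_t\|\le\theta\|x_{t-1}-\xi_{t-1}\|+\Delta$. Since both sequences are bounded, $\|x_t-\xi_t\|\le\Delta/(1-\theta)$. Moreover, \eqref{order} gives Stechkin's tail estimate $\|Q\xi_t-s_t\|^2\le\sum_{j>k}a_j^2\le a^2/k$. Thus, for all inputs and all times,
\begin{equation}\label{defect}
\|Qx_t-s_t\|\le\frac{\Delta}{1-\theta}+\frac{a}{\sqrt{k}} .
\end{equation}

\smallskip
{\it Step 4: the size of $\Delta$.} In the basis $q_1,\ldots,q_k$, the vector $\sum_ju_j(g_j-q_j)$ has coordinates $Xu+(d_ju_j)_{j\le k}$. Here $X_{hj}:=\gamma_{hj}$ if $j$ is active and $h<j$, $X_{hj}:=0$ otherwise, and
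\[
d_j:=\Big(\sum_{h=j}^k\gamma_{hj}^2\Big)^{1/2}-1 .
\]
All suprema below are over $|u_j|\le a_j$. From $|\sqrt{y}-1|\le|y-1|$ we get
\[
\E d_j^2\le\frac{(j-1)^2+2(k-j+1)}{k^2}\le\frac{2j}{k},
\]
and so, by \eqref{order},
\[
\E\sup_u\|(d_ju_j)_{j\le k}\|\le\Big(\frac2k\sum_jj\,a_j^2\Big)^{1/2}\le\frac{\sqrt2\,a}{\sqrt{k}} .
\]

Let $X_n$ consist of the first $n$ columns of $X$. Up to zero rows, $X_n$ is an $n\times n$ Gaussian matrix in which a deterministic set of entries has been replaced by zero. It is hence a conditional expectation of a full Gaussian matrix, and Jensen's inequality and Gordon's theorem give $\E\|X_n\|\le2\sqrt{n/k}$. Since $a_j=\sum_{n\ge j}(a_n-a_{n+1})$,
\[
Xu=\sum_{n\ge1}(a_n-a_{n+1})\,X_n\,(u_1/a_1,\ldots,u_n/a_n)^\top .
\]
The last vector has norm at most $\sqrt{n}$, so
\[
\E\sup_u\|Xu\|\le\frac{2}{\sqrt{k}}\sum_{n\ge1}n(a_n-a_{n+1})=\frac{2a}{\sqrt{k}} .
\]

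Altogether, $\E\Delta\le(2+\sqrt2)a/\sqrt{k}$. The map $\gamma\mapsto(X,d)$ is $1$-Lipschitz for the Euclidean norms on the entries, $X$ vanishes on the diagonal, and $\|u\|\le a$. Therefore $\Delta$ is an $a$-Lipschitz function of $\gamma$. By concentration with $\beta=\sqrt{2\log(2/\delta)}$ and by Lemma \ref{stable}, the inequalities
\[
\Delta\le\frac{(2+\sqrt2+\beta)\,a}{\sqrt{k}}\qquad\text{and}\qquad\theta\le\frac{1+\delta}{2}
\]
hold together with probability at least $1-\delta$. On this event the ESP and the FMP hold, and the right-hand side of \eqref{defect} is at most $2a(4+\beta)/\big((1-\delta)\sqrt{k}\big)\le\eta$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{sharp}}

On the event of Proposition \ref{gram}, which depends on neither $U$ nor $l$, the identity \eqref{V} gives
\[
\|P_{l,p}(\z)_t-\overline{W}x_t\|=\|V(s_t-Qx_t)\|\le\|V\|\,\eta .
\]
Together with Lemma \ref{volterra}, this proves the first claim.

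Since $\lambda_0/\sigma=\sqrt{k/N_0}$, formula \eqref{readout} shows that the column of $V$ indexed by $\omega(\alpha)$ is $(k/N_0)^{\nu(\alpha)/2}\,We_\alpha/(1-\lambda_0)$. All other columns vanish. As $k/N_0\le p+1$, $\nu(\alpha)\le l+1$, and $\lambda_0\le\rho$, we obtain $\|V\|\le\kappa\|W\|/(1-\rho)$. By \eqref{eps}, $\eta\le\epsilon\tau\Mt$, and \eqref{compare} follows. The last claim holds because both values of $J$ are at least $\epsilon N^{3/4}$. \hfill$\blacksquare$

\end{document}
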